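# Compressing Sparse Sequences with Few Codeword Lengths under Local Decodability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In variable-length locally decodable compression, the decoder learns the codeword length for free. We study how many distinct lengths a code needs. Fix the sparsity $r\ge2$ and the number of bit probes $d\ge2$, and let the source length $n$ grow. With a bounded number $L$ of lengths, counting forces blocklength $\Omega(n^{1/d})$. For non-adaptive probes, we show that the least $L$ giving expected blocklength $n^{1/d+o(1)}$ lies between $r$ and $r+O(\sqrt{r\log r})$, and that $d(r-1)+1$ lengths give maximum blocklength $O(n^{1/d})$. For two non-adaptive probes the thresholds are exact. The optimal expected blocklength is $\Theta(n^{(1+3^{1-L})/2})$ for $L<r$ and $n^{1/2+o(1)}$ for $L\ge r$, and maximum blocklength $O(\sqrt n)$ is attainable if and only if $L\ge 2r-1$. Adaptivity lowers the number of lengths needed for exponent $1/d$ by at most a factor depending on $d$.

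## I. Introduction

A source code is locally decodable if each source bit can be recovered by reading a few bits of the codeword. For binary sequences of length $n$ and weight $r$, the fixed-length version of this problem is static set membership in the bit-probe model. For fixed $r$ and $d$ probes, Buhrman et al. [1] proved the counting bound $\Omega(n^{1/d})$. Fixed-length codes can be far from this bound. Two non-adaptive probes require $\Omega(n)$ bits as soon as $r\ge2$ [1], and for large $r$ even adaptive probes require an exponent of nearly $1/(d-1)$ [2]. For $d\ge5$ non-adaptive probes, the best general upper bound we know of is $O(n^{1/\lfloor (d-1)/2\rfloor})$ [3], [4].

Pananjady and Courtade [5] allowed the codeword length to vary and revealed it to the decoder. For fixed $r,d$ they found the optimal expected blocklength, $\Theta(n^{r/(rd+1)})$. That order cannot be improved, but it relies on a resource for which the model does not charge. In their scheme the length selects a codebook, and every code attaining their order uses polynomially many lengths (see (1) below). A decoder that is charged for $d$ bits thus receives $\Theta(\log n)$ more for free.

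We ask how much of the advantage survives when only a constant number $L$ of lengths is allowed. The case $L=1$ is the fixed-length problem. To our knowledge, other constant values of $L$ have not been studied.

### Our Contributions

We show that a constant number of lengths suffices to meet the counting bound $n^{1/d}$ up to a constant factor. For non-adaptive probes and every $d\ge 2$, the expected blocklength reaches exponent $1/d$ at $(1+o_r(1))r$ lengths. For two non-adaptive probes, the optimal blocklengths are as follows.

| Number of lengths | Expected blocklength | Maximum blocklength |
|---|---|---|
| $1\le L<r$ | $\Theta(n^{(1+3^{1-L})/2})$ | $\Theta(n)$ |
| $L=r$ | $n^{1/2+o(1)}$ and $\omega(\sqrt n)$ | $n^{1/2+o(1)}$ and $\omega(\sqrt n)$ |
| $r<L\le 2r-2$ | $n^{1/2+o(1)}$ | $n^{1/2+o(1)}$ and $\omega(\sqrt n)$ |
| $L\ge 2r-1$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |

The first row is attained by independent random codebooks, as in [5]. The other rows use correlated codebooks that never all fail on the same sequence.

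Several tools are borrowed. Our decoders take the AND of the probed bits, as do Bloom filters [6] and the scheme of [5]. Lemma 1 uses the dimension method of Radhakrishnan, Sen and Venkatesh [7], which was applied to three-probe decoders in [3]. Lemma 3 concerns hypergraphs without rainbow cycles. These were introduced for perfect hashing by Shangguan and Ge [8], whose lower bounds were extended by Wei, Zhang and Ge [9]; see also [10]. We claim no novelty for that lemma. Lemma 4 is a hypergraph version of a construction of Alon, Moitra and Sudakov [11], and the proof of Theorem 4 adapts the induced-matching argument of Ruzsa and Szemerédi [12].

## II. Notation and Problem Setting

Throughout, $r,d\ge2$ and $L\ge1$ are fixed and $n\to\infty$. Implied constants may depend on $r,d,L$ unless stated otherwise. Logarithms are to base 2. We identify a source sequence with its support $S$, a uniformly random $r$-subset of $[n]=\{1,\dots,n\}$.

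A *decoder of length $k$* is a family of functions $f_x:\{0,1\}^k\to\{0,1\}$, $x\in[n]$, each computed by a decision tree of depth at most $d$. It is *non-adaptive* if each $f_x$ depends on at most $d$ coordinates. It *represents* $S$ if some word $c$ satisfies $\{x:f_x(c)=1\}=S$.

**Definition 1.** An *$(r,d,n)$ code with $L$ lengths* consists of at most $L$ decoders of distinct lengths, together with an encoder that maps each $r$-set to a word representing it under one of them.

These are the codes of [5] whose codeword length $\ell$ takes at most $L$ values. In constructions we ignore the distinctness of the lengths, since padding by at most $L$ bits restores it.

Let $E_L(n)$ and $M_L(n)$ be the least expected blocklength and the least maximum blocklength of a non-adaptive code with $L$ lengths. Let $E^{\rm ad}_L(n)$ be the least expected blocklength when adaptive probes are allowed.

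By [5, proof of Theorem 1], at most $\max_{v\le rd}\binom{2k}{v}\le(2k)^{rd}$ sets receive codewords of length $k$. At least half of all sets have $\ell\le2\,\mathbb E[\ell]$, so
$$L\,(4\,\mathbb E[\ell])^{rd}\ge\tfrac12\tbinom nr. \tag{1}$$
Hence $M_L(n)\ge E_L(n)\ge E_L^{\rm ad}(n)=\Omega(n^{1/d})$.

Maps $a_1,\dots,a_d:[n]\to[q]$ define an *AND decoder* of length $dq$. The word consists of $d$ tables of $q$ bits, and $f_x$ is the AND, over $l\in[d]$, of bit $a_l(x)$ of table $l$. We encode $S$ by setting exactly the bits read by its members. This represents $S$ unless there is a *false positive*: an element $z\notin S$ with *parents* $x^1,\dots,x^d\in S$ such that $a_l(z)=a_l(x^l)$ for all $l$. If $(a_1,\dots,a_d)$ is injective, the parents of a false positive are not all equal.

## III. Main Results

### A. Bounds on expected blocklength

With fewer than $r$ lengths, the exponent exceeds $1/d$ by an amount of order $(d+1)^{-L}$.

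**Theorem 1.** *For every $L\ge1$,*
$$E_L(n)=O\Big(n^{\frac1d+\frac{d-1}{d(d+1)^{L-1}}}\Big). \tag{2}$$
*If $L\le r-1$, then $M_L(n)=\Omega(n^{1/(d-1)})$ and*
$$E_L(n)=\Omega\Big(n^{\frac1d+\frac{1}{d(d-1)(d+1)^{L-1}}}\Big). \tag{3}$$

For $d=2$, the bounds (2) and (3) coincide. One might expect the geometric decay to continue for all $L$. In fact, the excess vanishes at or soon after $L=r$.

**Theorem 2.** *(a) If $d=2$, then $M_r(n)=n^{1/2+o(1)}$.*

*(b) There is an absolute constant $C_0$ such that, for all $r,d\ge2$ and $L\ge r+C_0\sqrt{r\log r}$, we have $E_L(n)=n^{1/d+o(1)}$.*

**Corollary 1.** *The least $L$ with $E_L(n)=n^{1/d+o(1)}$ equals $r$ if $d=2$. For every $d\ge2$ it lies between $r$ and $r+\lceil C_0\sqrt{r\log r}\,\rceil$.*

### B. Optimality up to constant factors

A few more lengths remove the factor $n^{o(1)}$, even for the worst source sequence.

**Theorem 3.** *If $L\ge d(r-1)+1$, then $M_L(n)=\Theta(n^{1/d})$.*

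For two probes, this number of lengths is the least possible.

**Theorem 4.** *Let $d=2$. Then $M_{2r-2}(n)=\omega(\sqrt n)$ and $E_r(n)=\omega(\sqrt n)$.*

In particular, for $d=2$ there is no $\alpha$ with $E_r(n)=\Theta(n^\alpha)$.

### C. Adaptive probes

For fixed $d$, adaptive decoders also need a number of lengths linear in $r$.

**Theorem 5.** *If $r\ge 3\,(2^d)!\,L$, then $E^{\rm ad}_L(n)=\Omega(n^{1/d+\epsilon})$ for some $\epsilon=\epsilon(r,d,L)>0$.*

## IV. Proofs of Main Results

We prove Theorems 1–3 here. The lemmas and Theorems 4 and 5 are proved in the Appendix.

### Proof of Theorem 1

**Achievability.** Put $\theta=n^{(d-1)/(d(d+1)^{L-1})}$ and $q_i=n^{1/d}\theta^{(d+1)^{i-1}}$, so that $q_L=n$. For $i<L$, let decoder $i$ be an AND decoder with independent uniformly random maps into $[\lceil q_i\rceil]$. Let decoder $L$ read the uncompressed sequence. The encoder uses the first decoder that represents $S$.

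For fixed $S$, decoder $i<L$ fails with probability at most $n(r/q_i)^d=r^d\theta^{-d(d+1)^{i-1}}$, independently of the others. Decoder $j$ is therefore reached with probability $O(\theta^{1-(d+1)^{j-1}})$, and it contributes $O(\theta n^{1/d})$ to the expected length. This holds for each $S$, so averaging over $S$ and the codebook gives (2).

**Converse.** A *literal* is a codeword bit or its negation. Call a decoder *conjunctive on $U\subseteq[n]$* if there is an injective map $\tau$ from $U$ to $d$-tuples of literals such that $f_x$ is the AND of $\tau(x)$ for every $x\in U$.

**Lemma 1.** *There is a constant $\gamma>0$ with the following property. Given at most $L$ non-adaptive decoders of lengths at most $\gamma n^{1/(d-1)}$, there is a set $U\subseteq[n]$ with $|U|\ge n/(2\cdot6^L)$ such that each decoder either is conjunctive on $U$ or represents no $r$-subset of $U$.*

Given any map $\tau$ to $d$-tuples of literals, say that $x$ and $y$ *collide through the witness $z$* if $x,y,z$ are distinct and every literal of $\tau(z)$ occurs in $\tau(x)$ or $\tau(y)$. A conjunctive decoder cannot then represent a set that contains $x$ and $y$ but omits $z$.

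**Lemma 2.** *Let $\Lambda$ be a set of $\lambda$ literals, let $\tau:U\to\Lambda^d$ be injective, and suppose $\eta|U|\ge4(3r+1)\lambda^{d-1}$. Then all but at most $\eta|U|$ elements $x\in U$ have the following property. For every $F\ni x$ with $|F|\le3r$, at least $\eta^2|U|^2/(16\lambda^d)$ elements of $U\setminus F$ collide with $x$ through a witness in $U\setminus F$.*

Consider a non-adaptive code with lengths $k_1<k_2<\cdots$, and put
$$\kappa_i=\max\{1,k_in^{-1/d}\},\qquad \theta=\max\{1,\mathbb E[\ell]\,n^{-1/d}\}.$$
We claim that, for a small enough constant $\gamma>0$,
$$\Pr\{\ell>k_j\}=\Omega\Big(\prod_{i\le j}\kappa_i^{-d}\Big)\quad\text{if } j\le r-1\text{ and }k_j\le\gamma n^{1/(d-1)}. \tag{4}$$

Apply Lemma 1 to the first $j$ decoders. Apply Lemma 2 to each conjunctive one, with $\eta=1/(2r)$ and $\lambda=2k_i$. At least half of the elements $x\in U$ are exceptional for none of these decoders. Choose such an $x$.

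For each conjunctive decoder $i$ in turn, choose $y_i$ colliding with $x$ and fix a witness $z_i$. Here $F$ is the set of all elements and witnesses chosen so far. There are $\Omega(n^2/k_i^d)=\Omega(n\kappa_i^{-d})$ choices of $y_i$. Extend $x$ and the $y_i$ to an $r$-tuple of distinct elements of $U$ that avoids all the witnesses.

None of the first $j$ decoders represents the resulting set. We have produced $\Omega(n^r\prod_{i\le j}\kappa_i^{-d})$ distinct tuples, and each set arises from at most $r!$ of them. This proves (4).

Under the hypotheses of (4), a further length $k_{j+1}$ must exist, and $k_{j+1}\Pr\{\ell>k_j\}\le\mathbb E[\ell]$. Hence $\kappa_{j+1}=O(\theta\prod_{i\le j}\kappa_i^d)$. Since $\kappa_1\le\theta$, induction gives
$$\kappa_{j+1}=O\big(\theta^{(d+1)^j}\big)\quad\text{if } 0\le j\le r-1\text{ and }k_1,\dots,k_j\le\gamma n^{1/(d-1)}. \tag{5}$$

Now let $L\le r-1$. The largest length exceeds $\gamma n^{1/(d-1)}$, since otherwise (4) would supply a larger one. This proves the bound on $M_L(n)$. Applying (5) to the first length that exceeds $\gamma n^{1/(d-1)}$ gives $\theta^{(d+1)^{L-1}}=\Omega(n^{1/(d(d-1))})$, which is (3). ∎

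### Proof of Theorem 2

The converse used collisions arranged in a star. With $r$ or more failing decoders, the collisions within an $r$-set must contain a cycle. The following lemma lets us exclude cycles.

**Lemma 3** (cf. [8], [9]). *Fix $N$ and $\epsilon\in(0,1)$. For all large $q$, there are a set $\mathcal A$ with $|\mathcal A|\ge q^{2-\epsilon}$ and maps $\phi_1,\dots,\phi_N:\mathcal A\to[q]$ with the following property. Let $t\ge2$, let $e_1,\dots,e_t\in[N]$ be distinct, and let $w_1,\dots,w_t\in\mathcal A$, with $w_{t+1}=w_1$. If $\phi_{e_i}(w_i)=\phi_{e_i}(w_{i+1})$ for all $i\le t$, then $w_1=\dots=w_t$.*

Write $\alpha_i=\phi_{2i-1}$ and $\beta_i=\phi_{2i}$. The case $t=2$ shows that each $(\alpha_i,\beta_i)$ is injective.

**Part (a).** Take $N=2r$ and $q=\lceil n^{1/(2-\epsilon)}\rceil$, and identify $[n]$ with a subset of $\mathcal A$. For $i\in[r]$, let decoder $i$ be the AND decoder of $(\alpha_i,\beta_i)$.

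Suppose that every decoder has a false positive for $S$. Choose one for each decoder and join its two parents by an edge. This gives a loopless multigraph on $S$ with $r$ edges, which contains a cycle, possibly of length two. Insert each false positive on the cycle between its parents. The result is a closed sequence as in Lemma 3 whose terms are not all equal, a contradiction. Since $\epsilon$ is arbitrary, (a) follows.

**Part (b).** Put $s=\lceil\sqrt{r\log r}\,\rceil$ and $L_0=r+s$. Bollobás and Szemerédi [13] proved that a graph with $r\ge4$ vertices and $r+s$ edges, $s\ge2$, has a cycle of length at most
$$\frac{2(r+s)}{3s}(\log s+\log\log s+4).$$
Parallel edges form a cycle of length two. So every loopless multigraph with $r$ vertices and $L_0$ edges has a cycle of length at most some integer $g=O(\sqrt{r\log r})$, with an absolute implied constant.

**Codebook construction.** Apply Lemma 3 with $N=2L_0$. Let $\Pi=\{2,\dots,d\}^{L_0}$ and $B=|\Pi|$, and put
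$$q=\lceil n^{1/((d-\epsilon)B)}\rceil,\qquad V=(\mathcal A\times[q]^{d-2})^{\Pi}.$$
In each *block* $\pi\in\Pi$, an element $x\in V$ has a component $x_\pi\in\mathcal A$ and $d-2$ spare symbols. Since $|V|\ge n$, we may embed $[n]$ in $V$ by a uniformly random injection.

For $i\in[L_0]$, decoder $i$ is the AND decoder of the following maps $a_1,\dots,a_d:V\to[q]^\Pi$. In block $\pi$, the map $a_1$ records $\alpha_i(x_\pi)$, the map $a_{\pi_i}$ records $\beta_i(x_\pi)$, and the other $d-2$ maps record the spare symbols in order. These maps are jointly injective, and the table size satisfies $n^{1/d}\le q^B=O(n^{1/(d-\epsilon)})$.

If all $L_0$ decoders fail, the encoder uses an independent copy of the random code from the proof of (2), with $g+2$ lengths.

**Performance analysis.** Suppose that each decoder $i\in[L_0]$ has a false positive $z^i$, with parents $x^{i,1},\dots,x^{i,d}$. Choose $l_i\ge2$ with $x^{i,l_i}\ne x^{i,1}$. These $L_0$ pairs of parents contain a cycle, formed by a set $I$ of at most $g$ decoders.

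At least $B(d-1)^{-g}$ blocks $\pi$ satisfy $\pi_i=l_i$ for all $i\in I$. In each such block,
$$\alpha_i(x^{i,1}_\pi)=\alpha_i(z^i_\pi),\qquad \beta_i(z^i_\pi)=\beta_i(x_\pi^{i,l_i})\qquad(i\in I).$$
By Lemma 3, all vertices of the cycle have the same component in that block.

Thus two distinct members of $S$ have equal components in at least $B(d-1)^{-g}$ blocks. Since $|\mathcal A|\ge q$, the probability of this event over the embedding is at most
$$\tbinom r2\,2^B\,q^{-B(d-1)^{-g}}=O\big(n^{-1/(d(d-1)^g)}\big).$$
Moreover,
$$\frac{d-1}{d(d+1)^{g+1}}\le\frac1{d(d-1)^g},$$
so the last $g+2$ lengths contribute $O(n^{1/d})$ to the expected blocklength. Some choice of the randomness therefore gives $\mathbb E[\ell]=O(n^{1/(d-\epsilon)})$. The number of lengths, $r+s+g+2$, does not depend on $\epsilon$. ∎

### Proof of Theorem 3

Let $L=d(r-1)+1$. We view the elements of $[n]$ as strings and use an induced matching to separate strings at the first symbol where they differ. The matching is selected by part of the preceding symbol. That part has to be stored in any case, so the selection costs almost nothing.

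**Lemma 4.** *For every $\epsilon\in(0,1)$ there are an integer $R\ge2$ and $\delta>0$ such that the following holds for all large $m$. With $q=R^m$ and $Q=\lfloor q^{1-\epsilon}\rfloor$, there is an injection*
$$\psi=(\psi_1,\dots,\psi_d):[N]\times[Q]\to[q]^d,\qquad NQ\ge(1-q^{-\delta})q^d,$$
*such that $(\psi_1(\nu,h_1),\dots,\psi_d(\nu,h_d))$ lies in the image of $\psi$ only if $h_1=\dots=h_d$.*

**Lemma 5.** *If $1\le N\le Q^{d-1+1/r}$, there are a set $\Sigma$ of size $(1-O(Q^{-1/r}))QN$ and injections $(h_i,\nu_i):\Sigma\to[Q]\times[N]$, $i\in[L]$, with the following property. For each $T\subseteq\Sigma$ with $1\le|T|\le r$, at most $d(|T|-1)$ of the maps $h_i$ fail to be injective on $T$.*

**Codebook construction.** Fix $\epsilon$ with $(d-1+\epsilon)/(1-\epsilon)<d-1+1/r$, and fix a large constant $m_1$. Let $m_1\le m_2\le\dots\le m_J$ list consecutive integers, with at most one of them occurring twice. The sums $\sum_jm_j$ obtainable in this way have gaps of at most $m_1$.

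Apply Lemma 4 with $q_j=R^{m_j}$ to get $N_j,Q_j,\psi^j$, and set $N_{J+1}=1$. Since $q_{j+1}\le Rq_j$, we have $N_{j+1}=O(q_j^{d-1+\epsilon})$. This is at most $Q_j^{d-1+1/r}$ when $m_1$ is large. Lemma 5 then gives alphabets $\Sigma_j$ and injections
$$(h^j_i,\nu^j_i):\Sigma_j\to[Q_j]\times[N_{j+1}].$$

Put $V=\Sigma_1\times\dots\times\Sigma_J$ and $k=\prod_jq_j$. Then
$$|V|\ge\frac{k^d}{N_1}\prod_{j=1}^J(1-q_j^{-\delta})\big(1-O(Q_j^{-1/r})\big)\ge\frac{k^d}{2N_1}.$$
The last step holds because the error terms decay geometrically in $m_j$, so their sum is at most $1/2$ when $m_1$ is large. The number $N_1$ is a constant, and consecutive obtainable values of $k$ differ by a factor of at most $R^{m_1}$. We can therefore arrange $|V|\ge n$ with $k=O(n^{1/d})$. Identify $[n]$ with a subset of $V$.

For decoder $i$ and $x=(x_1,\dots,x_J)$, define
$$e_j(x)=\psi^j\big(\nu_i^{j-1}(x_{j-1}),\,h_i^j(x_j)\big)\in[q_j]^d,$$
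where the first argument is $1$ if $j=1$. Let $a_l(x)$ list the $l$th coordinates of $e_1(x),\dots,e_J(x)$. Decoder $i$ is the AND decoder of $a_1,\dots,a_d$, and has length $dk$. Together these maps determine every $h^j_i(x_j)$ and $\nu^j_i(x_j)$, so they are jointly injective.

**Encoding procedure.** For each $j\in[J]$ and each prefix $p$ of length $j-1$ of a member of $S$, let $T_p\subseteq\Sigma_j$ be the set of symbols that follow $p$ in $S$. The prefix tree has $r$ leaves, so
$$\sum_p(|T_p|-1)=r-1.$$
By Lemma 5, at most $d(r-1)<L$ indices $i$ have $h_i^j$ non-injective on some $T_p$. The encoder uses any other index $i$.

**Correctness.** Suppose that $z$ is a false positive with parents $x^1,\dots,x^d$. We show by induction that the parents agree in every symbol.

Assume they share a prefix $p$ of length $j-1$. Then $e_j(x^1),\dots,e_j(x^d)$ are values of $\psi^j$ with a common first argument. The tuple $e_j(z)$ lies in the image of $\psi^j$ and takes its $l$th coordinate from $e_j(x^l)$. By Lemma 4, the values $h^j_i(x^l_j)$ are all equal. Since $h_i^j$ is injective on $T_p$, the symbols $x_j^l$ are all equal.

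Thus all parents coincide, contradicting joint injectivity. The matching lower bound is (1). ∎

## V. Concluding Remarks

### A. Fixed-length codes with a header

All decoders in the proof of Theorem 3 have the same length before padding, and the proof applies unchanged to sets of size at most $r$. It therefore gives a fixed-length membership structure of $O(n^{1/d})$ bits. Each query reads a header of $\lceil\log(d(r-1)+1)\rceil$ bits and then makes $d$ parallel probes.

### B. What remains open

Our thresholds are exact only for two non-adaptive probes. For $d\ge3$, we do not know whether the term $\sqrt{r\log r}$ in Corollary 1 can be removed, or whether $d(r-1)+1$ is optimal in Theorem 3. For $d=2$ and $r<L\le2r-2$, we do not know whether $E_L(n)=O(\sqrt n)$. The constants in our constructions are large, and we have not treated $r$ growing with $n$.

## Appendix: Supplementary Material

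### A. Details for the proof of Theorem 1

*Proof of Lemma 1.* Fix a decoder of length $k$. We may assume that each $f_x$ reads between $1$ and $d$ distinct coordinates. If it accepts exactly one pattern on them, it is an AND of $d$ literals, with repetitions allowed. Call $x$ *live* if it belongs to a represented $r$-set. Let $Z$ be the set of live elements that accept at least two patterns.

For $x\in Z$, fix a word $c^x$ representing an $r$-set that contains $x$. Let $p_x$ be the sum over $\mathbb F_2$ of two indicator polynomials: that of the pattern which $x$ reads in $c^x$, and that of another accepted pattern. Their leading monomials cancel, so $\deg p_x\le d-1$. Also $p_x(c^x)=1$. Since $p_y(c^x)=1$ implies $f_y(c^x)=1$, at most $r$ elements $y$ have $p_y(c^x)=1$.

Repeatedly select a remaining $x\in Z$ and discard all $y$ with $p_y(c^x)=1$. This selects at least $|Z|/r$ polynomials whose evaluation matrix is triangular with unit diagonal. They are linearly independent, so $|Z|\le r(k+1)^{d-1}$. If $\gamma$ is small, deleting the sets $Z$ of all the decoders leaves at least $n/2$ elements.

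Now treat the decoders in turn. Split the current set into three parts: elements that are not live, live elements whose tuple of literals is unique in the current set, and the remaining live elements. Keep the largest part. In the third case, also remove one element from each class of equal tuples, which loses at most half of the part.

In the second case the decoder is conjunctive on what remains. In the first case it represents no $r$-subset of what remains. The same is true in the third case, because accepting a remaining element forces it to accept a removed one. Each step retains at least a sixth of the elements. ∎

*Proof of Lemma 2.* Put $w=\eta|U|/2$. View $x\in U$ as an edge from $(\tau_1(x),\dots,\tau_{d-1}(x))$ on the left to $\tau_d(x)$ on the right. This bipartite graph is simple. First delete the edges at right vertices of degree less than $w/\lambda$. Then delete the edges at left vertices whose remaining degree is less than $w/\lambda^{d-1}$. At most $2w$ edges are lost.

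Let $x$ survive. Its left vertex meets at least
$$w/\lambda^{d-1}-3r\ge w/(2\lambda^{d-1})$$
edges $z\notin F$ that survived the first deletion. Their right vertices are distinct. In the original graph, the right vertex of each such $z$ meets at least
$$w/\lambda-3r-1\ge w/(2\lambda)$$
edges $y\notin F\cup\{z\}$. Each of these collides with $x$ through $z$, giving at least $w^2/(4\lambda^d)$ distinct elements $y$. ∎

### B. Details for the proof of Theorem 2

*Proof of Lemma 3.* We use Behrend's sphere argument [14]. Let $\mathcal P$ be the set of vector-valued polynomials $u(T_1,\dots,T_N)$ of degree less than $m$ in each variable, all of whose $m^N$ coefficients lie in $[M]^D$. As $u$ ranges over $\mathcal P$, at most $(m^NDM^2)^{(2m)^N}$ different polynomials $\|u(T)\|^2$ occur. Let $\mathcal P'$ be a largest class on which this polynomial is the same. Set
$$\mathcal A=\mathcal P'\times\mathcal P,\qquad \phi_e(u,v)=v+T_eu.$$
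Each $\phi_e$ takes at most $(2M+1)^{D(m+1)^N}$ values. Choose the largest $M$ for which this number is at most $q$. Then
$$\liminf_{q\to\infty}\frac{\log|\mathcal A|}{\log q}\ge2\Big(\frac m{m+1}\Big)^N\Big(1-\frac{2^N}D\Big),$$
which exceeds $2-\epsilon$ for large constants $m$ and $D$.

Let $w_i=(u_i,v_i)$ satisfy the hypothesis. Summing the $t$ equations eliminates the $v_i$ and leaves
$$(T_{e_t}-T_{e_1})\,u_1=\sum_{i=2}^t(T_{e_i}-T_{e_{i-1}})\,u_i.$$
At any real point with $T_{e_1}<\dots<T_{e_t}$, this writes $u_1(T)$ as a convex combination, with positive weights, of vectors having the same norm as $u_1(T)$. So all $u_i(T)$ are equal. Such points form a nonempty open set, and hence the $u_i$ are equal as polynomials. The original equations then show that the $v_i$ are equal. ∎

### C. Details for the proof of Theorem 3

*Proof of Lemma 4.* Let $R=2C+1$ and identify $[q]$ with $\{-C,\dots,C\}^m$. Define
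$$G=\{(u_1,\dots,u_d):\ |\langle u_1,u_l\rangle|\le m\text{ for }l=2,\dots,d\}.$$
By Hoeffding's inequality, $|G|\ge(1-2de^{-m/(2C^4)})q^d$.

The number of $w\in\mathbb Z^m$ with $\|w\|^2\le4m$ is at most $e^{4m}(\sum_{j\in\mathbb Z}e^{-j^2})^m\le110^m$. Greedy coloring therefore gives a map $\chi:[q]\to[110^m]$ under which distinct points of the same color have squared distance greater than $4m$.

Partition $G$ according to the value of
$$\big(u_2-u_1,\ \dots,\ u_d-u_1,\ \|u_1\|^2,\ \chi(u_1)\big).$$
There are at most $(2R)^{(d-1)m}(C^2m+1)110^m$ classes. This is at most $q^{d-1+\epsilon/2}$ if $C$, and then $m$, is large.

If $u\ne v$ lie in one class, then $u_1\ne v_1$. For $l\ge2$ it follows that
$$\langle u_1,v_l\rangle=\langle u_1,u_l\rangle+\langle u_1,v_1-u_1\rangle=\langle u_1,u_l\rangle-\tfrac12\|u_1-v_1\|^2<-m.$$
So no member of $G$ has first entry $u_1$ and $l$th entry $v_l$.

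Cut each class into rows of size $Q$ and discard the remainders. This loses at most $q^{d-\epsilon/2}$ tuples. Let $\psi(\nu,h)$ be the $h$th tuple of row $\nu$. The required properties hold for any sufficiently small $\delta>0$. ∎

*Proof of Lemma 5.* We use the standard deletion method. Choose $L$ independent uniformly random bijections $(h_i,\nu_i)$ from a set of size $QN$ to $[Q]\times[N]$. Each $h_i$ is non-injective on a given $t$-set with probability at most $\binom t2/Q$. For $2\le t\le r$, the expected number of $t$-sets violating the conclusion is therefore
$$O\big((QN)^tQ^{-d(t-1)-1}\big)=QN\cdot O\big(Q^{(t-1)/r-1}\big)=QN\cdot O(Q^{-1/r}).$$
Fix an outcome with at most the expected total number of violating sets, and delete one element from each. ∎

### D. Proof of Theorem 4

Suppose that, along an infinite sequence of $n$, there are non-adaptive two-probe codes with $2r-2$ lengths, all $O(\sqrt n)$. Take $U$ from Lemma 1. Each conjunctive decoder gives an injection $U\to\Lambda^2$, where $\lambda=|\Lambda|=\Theta(\sqrt n)$. Cover these decoders by at most $r-1$ pairs, pairing one with itself if necessary.

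Fix a pair, with injections $(a_1,b_1)$ and $(a_2,b_2)$. Call $x\in U$ *good* if, for every $F\subseteq U$ with $x\in F$ and $|F|\le3r$, some $y\in U\setminus F$ collides with $x$ in both decoders through witnesses in $U\setminus F$. We claim that all but $o(n)$ elements are good. Suppose instead that, along a subsequence, there is a set $W$ of $\Omega(n)$ elements that are not good.

**Step 1: reduction to a dense graph.** Write $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Let $W'$ consist of the elements of $W$ whose $b$-value is taken at least $3r+2$ times in $W$.

Suppose that $3r+1$ elements of $W'$ share an $a$-value, and let $x$ be one of them. Given $F$, choose $z\notin F$ among them, and then $y\notin F\cup\{z\}$ with $b(y)=b(z)$. Then $x$ and $y$ collide through $z$ in both decoders. So $x$ is good, a contradiction.

Thus $a$ has bounded fibers on $W'$, and $b$ has bounded fibers on $W\setminus W'$. Shrinking $W$ by a constant factor makes one of them injective. The definition of good is symmetric in $a$ and $b$, so we may assume that $b$ is injective on $W$ and that $|W|\ge5\rho\lambda^2$ for a constant $\rho>0$.

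**Step 2: regularity.** Consider the bipartite graph between two copies of $\Lambda$ with edges $b(y)$, $y\in W$. Apply the regularity lemma [15] with parameter $\epsilon=\rho/4$. It splits each side into $t=O(1)$ parts, of sizes differing by at most one, so that all but $\epsilon t^2$ pairs of parts are $\epsilon$-regular. Here regularity means that subsets containing at least an $\epsilon$ fraction of each part span a density within $\epsilon$ of that of the pair. At most $2\rho\lambda^2$ edges lie in pairs that are irregular or have density below $\rho$.

For $x\in W$ and $i=1,2$, let $V_i(x)$ be the part on side $i$ containing $b_i(x)$, and put
$$Y_i(x)=V_i(x)\cap\{b_i(z):z\in W,\ a_i(z)=a_i(x)\}.$$
Since $(a_i,b_i)$ is injective, a given value of $a_i$ and a given part $V$ account for fewer than $\rho|V|$ elements $x$ with $|Y_i(x)|<\rho|V_i(x)|$. There are therefore at most $\rho\lambda^2$ such elements for each $i$.

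These exclusions remove at most $4\rho\lambda^2$ elements, so some $x\in W$ remains. By regularity, $\Omega(\lambda^2)$ elements $y\in W$ have $b(y)\in Y_1(x)\times Y_2(x)$. For each of them there are $z_1,z_2\in W$ with
$$a_i(z_i)=a_i(x),\qquad b_i(z_i)=b_i(y)\qquad(i=1,2).$$
Every fiber of $a_i$ or $b_i$ has at most $\lambda$ elements. Given $F$, only $O(\lambda)$ choices of $y$ therefore have $b_i(y)\in b_i(F)$ or $a_i(y)=a_i(x)$ for some $i$. Every other choice has $y,z_1,z_2\notin F$ and $z_i\ne y$. So $x$ is good. This contradiction proves the claim.

**Step 3: a set with no codeword.** Choose $x$ good for every pair of decoders. For each pair in turn, choose $y$ and its witnesses outside the set of everything chosen earlier. Extend $x$ and these at most $r-1$ elements $y$ to an $r$-subset of $U$ that avoids all the witnesses. No decoder represents this set, a contradiction. Hence $M_{2r-2}(n)=\omega(\sqrt n)$.

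Finally, suppose that $E_r(n)=O(\sqrt n)$ along a subsequence. Then $\theta=O(1)$ in (5), and induction on $j$ shows that all of the at most $r$ lengths are $O(\sqrt n)$. Since $r\le2r-2$, this contradicts the first assertion. ∎

### E. Proof of Theorem 5

If the theorem fails, there are codes with $\mathbb E[\ell]\le n^{1/d+o(1)}$ along an infinite sequence of $n$. We work along that sequence. Put $m=2^d$, $r_0=1$ and $r_j=1+jr_{j-1}$. Then $r_m<3\,m!$, so $Lr_m\le r$.

Consider one decoder of length $k\le n^{1/d+o(1)}$. Listing its accepting paths writes each $f_x$ as an OR of conjunctions $\tau^1(x),\dots,\tau^m(x)$ of $d$ literals. Where necessary, we pad the trees to depth $d$ and add unsatisfiable conjunctions.

Let $U\subseteq[n]$ have size $n^{1-o(1)}$, and fix $p\in[m]$. We first note that all but $|U|/(2m)$ elements of $U$ collide under $\tau^p$ with
$$\Omega\big(\min\{|U|,\ |U|^2/k^d\}\big)=n^{1-o(1)} \tag{6}$$
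elements of $U$. Indeed, an element that shares its tuple with another collides with every third element. On the remaining elements, $\tau^p$ is injective. If there are more than $|U|/(2m)$ of them, Lemma 2 applies with $\eta=1/(2m)$. The bound (6) depends on $U$ only through its size.

For $P\subseteq[m]$, call a tuple *$P$-blocked* if every labeling of its entries by members of $P$ gives some label $p$ to two entries that collide under $\tau^p$. We show by induction on $j=|P|$ that every such $U$ contains $n^{r_j-o(1)}$ $P$-blocked tuples of length $r_j$.

For $j=0$ there are no labelings, so every single element is blocked. For $j>0$, choose $x\in U$ satisfying (6) for all $p\in P$; at least half of $U$ qualifies. Let $U_p\subseteq U$ be the set of elements that collide with $x$ under $\tau^p$. For each $p\in P$, append to $x$ a $(P\setminus\{p\})$-blocked tuple from $U_p$.

Suppose $x$ receives label $p$. Then either an entry of the $p$th appended tuple also receives $p$, or that tuple is labeled from $P\setminus\{p\}$. Either case gives the required collision. There are $n^{1+jr_{j-1}-o(1)}$ choices, which completes the induction.

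Now suppose that the first $j\le L$ lengths of the code are at most $n^{1/d+o(1)}$. For each of these decoders, each $p$, and each colliding pair, fix one witness. Draw $r$ independent uniform elements of $[n]$, and assign disjoint groups of $r_m$ positions to the $j$ decoders.

With probability $n^{-o(1)}$, every group is $[m]$-blocked for its decoder. The probability that two entries coincide, or that an entry equals a fixed witness of two others, is $O(1/n)$. If the first event occurs and the second does not, none of the $j$ decoders represents the drawn set. To see this, label each entry of the decoder's group by a conjunction that a representing word satisfies. The resulting collision forces the decoder to accept a witness outside the set.

Hence $\Pr\{\ell>k_j\}\ge n^{-o(1)}$. So a further length exists, and
$$k_{j+1}\le\frac{\mathbb E[\ell]}{\Pr\{\ell>k_j\}}\le n^{1/d+o(1)}.$$
Starting from $k_1\le\mathbb E[\ell]$, we obtain $L+1$ distinct lengths, a contradiction. ∎
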